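# Prioritised Default Logic as Argumentation: A Corrected Representation Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Young, Modgil and Rodrigues state that, under their structure-preference relation, the extensions of Brewka's prioritised default logic (PDL) are exactly the conclusion sets of the stable extensions of an ASPIC⁺ framework. We show that this is false as stated: one direction fails for a total default priority, and the other for a partial one. We then change the preference, and nothing else, and give a short proof of both directions for all theories with finitely many closed normal defaults and consistent facts. For total priorities it is enough to add a consistency test to their sorting of the rules. For partial priorities no monotone preference works in general, and we use a non-monotone one that refers to the sortings of all the linearisations.

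## 1 Introduction

Dung's argumentation theory [5] explains a nonmonotonic inference as the conclusion of an argument that survives its counter-arguments. ASPIC⁺ [8] builds such arguments from rules, and lets a preference relation decide which attacks succeed. This makes it a natural setting for Brewka's *prioritised default logic* (PDL) [2], in which a priority settles conflicts between defaults.

Young, Modgil and Rodrigues [12] translate a prioritised default theory $T$ into ASPIC⁺ and define a preference $\prec_{SP}$ on the resulting arguments. Their *representation theorem* (Theorem 3.14 for total priorities, Theorem 4.11 for partial ones) makes two assertions.

- **(R1)** Every extension of $T$ is the conclusion set of a stable extension, which is unique if the priority is total.
- **(R2)** The conclusion set of every stable extension is an extension of $T$.

This theorem cannot be proved as it stands, because each assertion has a counterexample with four defaults. We prove (R1) and (R2) for the same theories, arguments, attacks and definition of defeat, but with a corrected preference. The correction has two parts, a consistency test and a departure from monotonicity, and we show why each is needed. The proofs use no result of [12].

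Section 2 fixes the definitions. Section 3 treats total priorities, where one short argument gives stability, uniqueness and groundedness together. Section 4 treats partial priorities. Section 5 discusses related work and what remains open.

## 2 Background

### 2.1 Brewka's Prioritised Default Logic

We write $Th$ for deductive closure in first order logic. We identify a closed normal default $\frac{\theta:\phi}{\phi}$ with the defeasible rule $r=(\theta\Rightarrow\phi)$, and put $Cons(r):=\phi$. The antecedent $\theta$ may be absent. Given a deductively closed set $X$, the rule $r$ is

- *applicable* in $X$ if its antecedent is absent or lies in $X$;
- *blocked* in $X$ if $\neg\phi\in X$;
- *active* in $X$ if it is applicable, it is not blocked, and $\phi\notin X$.

A *prioritised default theory* (PDT) is a triple $T=\langle D,W,<\rangle$. As in [12], $D$ is a finite set of defaults, $W$ is a consistent set of sentences called *facts*, and $<$ is a strict partial order on $D$. Greater defaults have higher priority.

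A *linearisation* is a strict total order on $D$ containing $<$. Each linearisation generates an *extension* of $T$: start from $Th(W)$ and, while some default is active, add the consequent of the greatest active default and close deductively. Every extension is consistent.

### 2.2 The ASPIC⁺ Instantiation

*Arguments* are finite inference trees built from facts, defaults and strict rules. The proof system is left implicit in [12]. We take the strict rules to be all valid first order inferences $(\theta_1,\dots,\theta_n\to\phi)$ with $n\ge0$. Our counterexamples work for any sound and complete choice.

An argument $A$ has a conclusion $Conc(A)$ and uses a set of defaults $DR(A)$. For $R\subseteq D$, put
$$Args(R):=\{A\mid DR(A)\subseteq R\},\qquad C(R):=Conc(Args(R)).$$

Let $\overline\phi$ be $\psi$ if $\phi=\neg\psi$, and $\neg\phi$ otherwise. We say $A$ *attacks* $B$ *on* $B'$ if $B'$ is a subargument of $B$ whose top rule is a default, and $Conc(A)=\overline{Conc(B')}$.

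A *preference* is an asymmetric relation $\prec$ on arguments, where $A\prec B$ means that $A$ is strictly weaker. We say $A$ *defeats* $B$ if it attacks $B$ on some $B'$ with $A\not\prec B'$. A strict partial order $\sqsubset$ on $D$ gives a preference by the *disjoint elitist lifting* of [12]:
$$A\prec B\iff(\exists x\in DR(A)-DR(B))\,(\forall y\in DR(B)-DR(A))\ x\sqsubset y.\tag{2.1}$$
This is asymmetric, since witnesses for both directions would give $x\sqsubset y\sqsubset x$.

A set $S$ of arguments is *conflict-free* if no member defeats a member. It *defends* $A$ if it defeats every defeater of $A$. A conflict-free set is a *complete extension* if its members are exactly the arguments it defends. It is a *stable extension* if it defeats every argument outside it.

Three facts follow directly from these definitions.

- **(F1)** $C(R)$ is deductively closed, by compactness, and $W\subseteq C(R)\subseteq Th(W\cup Cons(R))$. If $C(R)$ is consistent, there are no attacks within $Args(R)$.
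- **(F2)** A stable extension is complete, and none of its proper supersets is conflict-free.
- **(F3)** If a stable extension contains $A$, it contains every argument all of whose defeaters defeat $A$. In particular, it contains the subarguments of $A$.

## 3 From ASPIC⁺ to PDL with a Total Priority

In this section $<$ is total, so $T$ has a single extension $E$.

### 3.1 The Structure-Preference Order and a Counterexample

The order $<_{SP}$ of [12, Equations 3.4 and 3.5] is obtained by listing the defaults as $a_1,a_2,\dots$. Here $a_i$ is the greatest unlisted default applicable in $C(\{a_1,\dots,a_{i-1}\})$, and earlier entries rank higher. The preference $\prec_{SP}$ is its lifting.

The difficulty is that a blocked default is listed too, and its consequent can make another default applicable too early.

**Example 1** (Failure of (R1)). Let $W=\{\neg s\}$ and $r_1<r_2<r_3<r_4$, where
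$$r_1=(\Rightarrow p),\quad r_2=(\Rightarrow\neg(p\wedge q)),\quad r_3=(p\Rightarrow q),\quad r_4=(\Rightarrow p\wedge s).$$
The facts block $r_4$. PDL applies $r_2$ and then $r_1$, after which $r_3$ is blocked. Hence $E=Th(\{\neg s,p,\neg q\})$. The list, however, is $r_4,r_3,r_2,r_1$, so $r_2<_{SP}r_3$.

We show that (R1) fails for the lifting of any order with $r_2\sqsubset r_3$. Let $B=[[\Rightarrow p]\Rightarrow q]$, and let $A$ attack $B$ on $B'$ without using $r_4$. Then $A$ concludes $\neg p$ or $\neg q$. Neither formula lies in
$$C(\{r_1,r_3\})=Th(\{\neg s,p,q\})\quad\text{or}\quad C(\{r_2,r_3\})=Th(\{\neg s,\neg(p\wedge q)\}).$$
So $A$ uses both $r_1$ and $r_2$. It follows that $r_2\in DR(A)-DR(B')$ and $DR(B')-DR(A)\subseteq\{r_3\}$, whence $A\prec B'$.

Every defeater of $B$ therefore uses $r_4$, and is defeated by the unattacked argument $[[\neg s]\to\neg(p\wedge s)]$. Thus $B$ belongs to every complete extension. Since $q\notin E$, no stable extension has conclusion set $E$.

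This refutes both Theorem 3.14 and Theorem 4.11 of [12]. The proof of the former assumes that a rule ranked $<_{SP}$-above an applied default was already applicable when that default was applied. This fails for $r_3$ and $r_2$.

### 3.2 A Corrected Argument Preference Relation

We first check that any corrected order has to take blocking into account.

**Example 2** (Example 1 continued). Replace $W$ by $\varnothing$, so that the extension becomes $Th(\{p,s,q\})$. Suppose $r_2\not\sqsubset r_3$. The set $S=Args(\{r_1,r_2,r_4\})$ has conclusion set $Th(\{p,s,\neg q\})$, so it is conflict-free by (F1).

Every argument outside $S$ has a subargument $B'=[P\Rightarrow q]$ with $P\in S$. It is attacked on $B'$ by $A=[P,[\Rightarrow\neg(p\wedge q)]\to\neg q]\in S$. We have $DR(A)-DR(B')\subseteq\{r_2\}$ and $r_3\in DR(B')-DR(A)$, so $A\not\prec B'$. Hence $S$ is stable and (R2) fails.

So this theory requires $r_2\sqsubset r_3$, which Example 1 forbids. Yet the two theories have the same priority, and in both $p\in C(R)$ exactly when $R$ contains $r_1$ or $r_4$. Under (2.1), no order computed from priority and applicability alone can be correct.

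We therefore let only unblocked rules supply antecedents.

**The corrected sorting.** Put $K_0:=\varnothing$. At step $i\geq1$, let $a_i$ be the greatest unlisted default applicable in $C(K_{i-1})$.

- If $a_i$ is blocked in $C(K_{i-1})$, it is *rejected*, and $K_i:=K_{i-1}$.
- Otherwise it is *kept*, and $K_i:=K_{i-1}\cup\{a_i\}$.

Stop when no unlisted default is applicable, say after $m$ steps, and put $K:=K_m$. The *corrected order* ranks $a_1,\dots,a_m$ from highest to lowest, with any remaining defaults below them in their original order. It satisfies
$$a_i\sqsubset r\quad\text{whenever $a_i$ is rejected and }r\in K_{i-1}.\tag{3.1}$$
This is the only property of the order that we use. It makes precise a design goal stated informally in [12, Section 3.2].

**Lemma 3.1.** *We have $C(K_i)=Th(W\cup Cons(K_i))$ for all $0\le i\le m$, and $C(K)=E$.*

*Proof.* Each rule of $K_i$ was applicable when it was kept, so it is the top rule of an argument in $Args(K_i)$. With (F1), this gives the first claim.

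Once a rule has been kept or rejected it is never active again, because its consequent or the negation of its consequent is present. So if $a_i$ is active in $C(K_{i-1})$, it is the greatest active default, and step $i$ is a step of PDL. If $a_i$ is not active, it is blocked or its consequent is already present, and $C(K_i)=C(K_{i-1})$. When the sorting stops, no default is active. $\square$

### 3.3 The Representation Theorem

**Theorem 3.2** (The Representation Theorem for Total Priorities). *Let $T$ be a PDT with a total priority and extension $E$. Let $\prec$ be the lifting of the corrected order, or of any strict partial order satisfying (3.1). Then $Args(K)$ is stable, it is the only complete extension, and its conclusion set is $E$. In particular, (R1) and (R2) hold.*

*Proof.* By Lemma 3.1 the conclusion set is $E$, so $Args(K)$ contains no attacks by (F1). Taking $x=a_i$ in (2.1) gives
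$$X\prec Y\quad\text{whenever $X$ uses a rejected rule $a_i$ and }Y\in Args(K_{i-1}).\tag{3.2}$$

*Stability.* We claim that every $B\notin Args(K)$ uses a rejected rule $a_i$ such that $Args(K_{i-1})$ defeats $B$.

Take a minimal subargument $B'$ of $B$ outside $Args(K)$. Its top rule is a default outside $K$ that is applicable in $C(K)$. Since the sorting has stopped, this default is some rejected $a_i$. It is blocked in $C(K_{i-1})$, so some $A\in Args(K_{i-1})$ attacks $B$ on $B'$. By (3.2), $B'\prec A$, so $A\not\prec B'$ and the attack is a defeat. This proves the claim, and hence stability.

*Uniqueness.* Let $S$ be complete. We show $Args(K_j)\subseteq S$ for $0\le j\le m$ by strong induction on $j$.

Let $A\in Args(K_j)$, and let $B$ defeat $A$ on $A'$. Then $B\notin Args(K)$, so the claim supplies a rejected rule $a_i$ used by $B$. If $i>j$, then $A'\in Args(K_{i-1})$ and (3.2) gives $B\prec A'$, contradicting the defeat. So $i\le j$, and $B$ is defeated by $Args(K_{i-1})$, which lies in $S$ by induction. Thus $S$ defends $A$, and $A\in S$.

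Therefore $Args(K)\subseteq S$, and equality follows from (F2). $\square$

The theorem also proves the original statement for every totally ordered theory in which $<_{SP}$ satisfies (3.1). This includes all those whose antecedents follow from $W$, as the two sortings then agree.

## 4 On Partial Order Default Priorities

For a partial priority, [12] allows any maximal applicable unlisted default at each step of the listing, and defines $<_{SP}$ as the intersection of the resulting orders.

For each linearisation $\lambda$, let $K^\lambda$ be the set kept by the corrected sorting. Let $\sqsubset^\lambda$ be the corrected order, $\prec^\lambda$ its lifting, and $\mathcal E^\lambda:=Args(K^\lambda)$. By Lemma 3.1, the extensions of $T$ are exactly the sets $Conc(\mathcal E^\lambda)$.

**Corollary 4.1.** *The set $\mathcal E^\lambda$ is stable under every preference contained in $\prec^\lambda$. In particular, (R1) holds for the lifting of $\bigcap_\lambda\sqsubset^\lambda$.*

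*Proof.* By Theorem 3.2, $\mathcal E^\lambda$ is stable under $\prec^\lambda$. Shrinking the preference only turns more attacks into defeats, and $\mathcal E^\lambda$ contains no attacks. By (2.1), the lifting of the intersection is contained in every $\prec^\lambda$. $\square$

### 4.1 Why Monotone Preferences Do Not Suffice

**Example 3** (Failure of (R2)). Let $W=\varnothing$, and let $D$ consist of the four defaults $(\Rightarrow\ell)$ for $\ell\in\{p,\neg p,q,\neg q\}$. We name each default by its consequent. The only priorities are
$$p<\neg q\qquad\text{and}\qquad q<\neg p.$$
The linearisation $q<\neg p<p<\neg q$ generates $Th(\{p,\neg q\})$. By symmetry, $Th(\{\neg p,q\})$ is also an extension. But $Th(\{p,q\})$ is not, because a linearisation generating it would contain the cycle
$$p<\neg q<q<\neg p<p.$$

There are no antecedents, so the listings are just the linearisations and $<_{SP}$ equals $<$. Hence $[\Rightarrow p]$ defeats $[\Rightarrow\neg p]$, and $[\Rightarrow q]$ defeats $[\Rightarrow\neg q]$. Every argument outside the conflict-free set $Args(\{p,q\})$ has one of these two defeated arguments as a subargument. So this set is stable, although its conclusion set $Th(\{p,q\})$ is not an extension.

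The faulty step here is [12, Lemma 4.10], which asserts that every stable extension comes from a linearisation. The two defeats are each permitted by some linearisation, but not by the same one.

No other order on the defaults can repair this. Call a preference *monotone* if $A'\prec B$ implies $A\prec B$ whenever $A'$ is a subargument of $A$. Every lifting (2.1) is monotone, because a witness for $A'\prec B$ is also a witness for $A\prec B$.

**Theorem 4.2** (The Impossibility Theorem). *For the PDT of Example 3, no monotone preference satisfies both (R1) and (R2).*

*Proof.* Let $\prec$ be monotone and satisfy (R1). Some stable extension has conclusion set $Th(\{p,\neg q\})$, so one of its members $A$ defeats $[\Rightarrow\neg p]$. By (F3), $DR(A)\subseteq\{p,\neg q\}$. Since $A$ concludes $p$ and $\neg q\not\models p$, it has $[\Rightarrow p]$ as a subargument.

By monotonicity, $[\Rightarrow p]$ defeats $[\Rightarrow\neg p]$. Symmetrically, $[\Rightarrow q]$ defeats $[\Rightarrow\neg q]$. As in Example 3, $Args(\{p,q\})$ is then stable, and (R2) fails. $\square$

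### 4.2 The Representation Theorem for Partial Priorities

An argument must therefore be able to gain strength by taking on further commitments. In Example 3, an argument for $p$ should overcome $[\Rightarrow\neg p]$ when it also commits to $\neg q$.

Fix any linearisation $\mu$. Call an argument $A$ *exempt* if $DR(A)=K^\lambda$ for some linearisation $\lambda\ne\mu$, and define
$$A\prec^*B\iff A\prec^\mu B\ \text{ and $A$ is not exempt}.\tag{4.1}$$
This relation is contained in $\prec^\mu$, so it is asymmetric. Every attack by an exempt argument is a defeat. If the priority is total, nothing is exempt and $\prec^*$ is the corrected preference of Section 3.

**Theorem 4.3** (The Representation Theorem for Partial Priorities). *Let $T$ be any PDT. Under the preference $\prec^*$, the stable extensions are exactly the sets $\mathcal E^\lambda$, where $\lambda$ ranges over the linearisations. In particular, (R1) and (R2) hold.*

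*Proof.* By Corollary 4.1, $\mathcal E^\mu$ is stable. Let $\lambda\ne\mu$, and let $G$ be any argument with $DR(G)=K^\lambda$. Such arguments exist: each kept rule is the top rule of an argument in $\mathcal E^\lambda$, and one strict rule can join these arguments.

By Lemma 3.1, each $\phi\in C(K^\lambda)$ follows from $Cons(K^\lambda)$ and finitely many facts. Let $G_\phi$ conclude $\phi$ by applying one strict rule to those facts and all the subarguments of $G$. These arguments have two properties.

1. *Each $G_\phi$ has the same defeaters as $G$.* This holds because they have the same subarguments whose top rule is a default.
2. *The $G_\phi$ lie in $\mathcal E^\lambda$ and together defeat everything outside it.* We have $DR(G_\phi)=K^\lambda$, so $G_\phi$ lies in $\mathcal E^\lambda$ and is exempt. By Theorem 3.2, any $B\notin\mathcal E^\lambda$ is attacked by an argument with some conclusion $\phi\in C(K^\lambda)$. Then $G_\phi$ also attacks $B$, and so defeats it.

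Since $\mathcal E^\lambda$ contains no attacks, property 2 shows that it is stable.

Conversely, let $S$ be stable. If $S$ has no exempt member, its members defeat the same arguments under $\prec^*$ as under $\prec^\mu$. Then $S$ is stable under $\prec^\mu$, and $S=\mathcal E^\mu$ by Theorem 3.2.

Otherwise $S$ contains some $G$ with $DR(G)=K^\lambda$ and $\lambda\neq\mu$. By property 1 and (F3), it contains every $G_\phi$. Since $S$ is conflict-free, property 2 gives $S\subseteq\mathcal E^\lambda$. Equality follows from (F2). $\square$

### 4.3 The Rationality Postulates

The postulates of Caminada and Amgoud [3] now follow at once.

**Corollary 4.4.** *Under $\prec^*$, every stable extension is closed under subarguments, and its conclusion set is consistent and deductively closed. If the priority is total, the same holds for every complete extension.*

*Proof.* By Theorems 4.3 and 3.2, each such set has the form $Args(K^\lambda)$, and its conclusion set is an extension of $T$. $\square$

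## 5 Conclusions

The representation theorem of [12] fails for two independent reasons. Blocked defaults distort the sorting, and a stable extension can combine defeats from incompatible linearisations.

With the preference corrected, both directions follow from Lemma 3.1 and Theorems 3.2 and 4.3. The proof does not need transitivity of the lifting, the division into generating and semi-active defaults, the encoding of orders as strings, or partial linearisations.

### 5.1 Related Work

The translation, the lifting and the idea of sorting rules by applicability are due to Young, Modgil and Rodrigues [12]. Our sorting interleaves theirs with a version of the conflict test in their Algorithm 1, which they run only afterwards. Our uniqueness argument condenses the layered defence in their Section 3.4.1, and Corollary 4.1 is their spanning subgraph argument.

Modgil and Prakken [8, Theorem 34] represent preferred subtheories by stable sets of the form $Args(\cdot)$. Liao et al. [7] study the greedy construction for totally ordered rules over literals. Pardo and Straßer [9] address problems in earlier translations and treat modular orders. Dyrkolbotn et al. [6] show that disjoint lifting can lead to inconsistency.

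Example 3 is an instance of the gap between Pareto-optimal and completion-optimal database repairs, notions due to Staworko et al. [11]. Bienvenu and Bourgaux [1, Theorem 35] show, for prioritised knowledge bases, that stable extensions capture the former.

Chen et al. [4] prove an impossibility result for PDL under Dung's axioms for attack relations, whereas Theorem 4.2 assumes monotonicity of the preference. Pardo et al. [10] define an attack relation from the PDL extensions and prove that each extension is stable under it. This is the closest precedent we know for (4.1).

### 5.2 Future Work

The preference $\prec^*$ depends on an arbitrary choice of $\mu$ and refers to the outcome of every linearisation. It gives an exact representation, but no new way to compute extensions. Theorem 4.2 shows that monotonicity must be given up, but not that the preference must be so global. We leave open whether a more local preference can satisfy (R1) and (R2) for all partial priorities.
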